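# The Proper Learnability of Unions of a Growing Number of Rectangles with Equivalence and Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Ameur asked whether unions of $k$ axis-parallel rectangles over $[0,n-1]^d$ can be learned properly and efficiently from equivalence and membership queries when $k$ is not constant. We give a deterministic algorithm whose hypotheses have at most $k$ rectangles. Up to factors polynomial in $d$ and $\log n$, it asks $2^{O(k\log k)}$ queries and runs in time $2^{O(k^2\log k)}$.

We prove that $2^{\Omega(k\log k)}$ queries are necessary when $d\ge 2k$ and $n\ge k$. Under the Exponential Time Hypothesis (ETH), the factor in the running time cannot be reduced to $2^{o(k^2)}$.

The lower bound methods also apply to $k$-term DNF formulas on $d\ge 2k$ variables. They show that the known polynomial-query result for $\log d$ terms is optimal up to a constant factor. Under ETH, the known polynomial-time result for $\sqrt{\log d}$ terms is optimal up to a factor $O(\sqrt{\log\log d})$.

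## 1 Introduction

We work in Angluin's model of exact learning [2]. A teacher holds a target concept $C$ from a known class, and a learner may ask two kinds of questions.

(i) A *membership query* names a point $x$. The teacher says whether $x\in C$.

(ii) An *equivalence query* names a hypothesis $H$. If $H=C$, the teacher answers YES and learning ends. Otherwise the teacher returns a *counterexample*, a point on which $H$ and $C$ differ.

Points of $C$ are *positive*, and the other points are *negative*. The learner is *proper* if all its hypotheses belong to the target class. All learners in this paper are deterministic.

Write $[a,b]$ for the set of integers from $a$ to $b$. A *rectangle* is a product $B=B_1\times\dots\times B_d$ of such intervals, which we call its *sides*. Let $\mathrm{UNION}(k,d,n)$ be the class of unions of at most $k$ rectangles in $[0,n-1]^d$, where $k,d,n\ge2$. A proper learner knows $k$ and presents each hypothesis as a list of at most $k$ rectangles. For $n=2$, this is the class of $k$-term DNF formulas on $d$ variables.

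Even for DNF formulas, the known bounds do not determine how many terms can be learned properly. Without membership queries, two terms are already NP-hard to learn properly [19]. With them, Bshouty, Goldman, Hancock and Matar [8] learn $\sqrt{\log d}$ terms in polynomial time. Pillaipakkamnatt and Raghavan [18] gave conditional limits on extending that result. Hellerstein and Raghavan [14] showed that polynomially many queries suffice for $\log d$ terms, but not for $\log^{3+\varepsilon}d$ terms.

For rectangles, Chen and Ameur [10, Section 5] asked for an efficient proper learner for any non-constant $k$. We give one, and we show that little room is left to improve it. The table states what can be done with resources polynomial in $d$. Here $k=k(d)\le d/2$ is computable in polynomial time. Entries without a citation are proved in this paper.

| Class | Resource | Possible | Impossible |
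|---|---|---|---|
| Rectangles, $n=d$ | queries | $k=O(\log d/\log\log d)$ | all other $k$ |
| Rectangles, $n=d$ | time | $k=O(\sqrt{\log d/\log\log d})$ | $k=\omega(\sqrt{\log d})$, under ETH |
| DNF, $n=2$ | queries | $k=\log d$ [14] | all $k$ that are not $O(\log d)$ |
| DNF, $n=2$ | time | $k=\sqrt{\log d}$ [8] | $k=\omega(\sqrt{\log d\log\log d})$, under ETH |

For rectangles, our query bounds match up to a constant factor in the exponent. Our time bounds differ by a factor $\log k$ in the exponent, and we do not close this gap.

Section 2 reviews earlier work. Section 3 proves the structural facts used by the algorithm, which is given in Section 4. Sections 5 and 6 contain the lower bounds on queries and on time. Section 7 lists open problems.

## 2 Previous Results

Chen and Ameur [10] properly learn two rectangles in the plane with $O(\log^2n)$ equivalence queries. Chen [9] properly learns two rectangles in any dimension with two equivalence queries and $O(d\log n)$ membership queries.

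More is known when the hypotheses need not be proper. Goldberg, Goldman and Mathias [12] obtain polynomial time when either $k$ or $d$ is constant; see also [7]. Beimel and Kushilevitz [3] learn $O(\log d)$ rectangles in polynomial time, and Blum and Rudich [4] had done so for DNF formulas. In constant dimension, Bshouty and Burroughs [6] show that proper learning is polynomially equivalent to minimizing a given representation. Fitting $k$ rectangles to a given labeled sample is a different problem, which is hard in the parameterized sense even in the plane [20].

The Boolean case has a feature that the general case lacks. A $k$-term DNF formula has fewer than $2^k$ prime implicants [16], so one can try all sets of $k$ of them. In contrast, $[0,1]^d\cup[1,2]^d$ has at least $d$ maximal rectangles, namely the axis-parallel lines through $(1,\dots,1)$. No function of $k$ bounds their number, and our algorithm does not enumerate them.

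We borrow several ideas.

- Sweeping through the coordinates and testing with universal sets come from the learning of DNF formulas [4, 8].
- The choice of distinguishing coordinates in Lemma 3.2 adapts Bondy's argument [5].
- The reduction to a small grid in Theorem 4.3 is standard [3, 6, 7].
- Lemma 5.1 is a variant of Gimpel's elimination of "don't care" points [11]; see also [1].
- Lemma 5.2 is the usual adversary argument for certificates [13].

## 3 Structural Properties of Unions of Rectangles

A *grid* is a product of finite intervals. In this section the domain is a grid with $d$ coordinates, each having at most $2k+1$ values. We fix a representation of $C$ as a union of at most $k$ nonempty rectangles, and call these the *target rectangles*.

**Lemma 3.1.** *For every nonempty rectangle $B$ one can compute, in time $2^{O(k\log k)}d^{O(1)}$, a set $U(B)\subseteq B$ of size $2^{O(k\log k)}\log d$ with the following properties.*

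*(a) For every $x\in B$ and every set of at most $k$ coordinates, some point of $U(B)$ agrees with $x$ on these coordinates.*

*(b) Any union of at most $k$ rectangles that contains $U(B)$ contains $B$.*

**Proof.** If $d<k$, take $U(B)=B$. Otherwise we use the perfect hash families of [17]. In time $2^{O(k)}d^{O(1)}$ one obtains $2^{O(k)}\log d$ maps $h:[1,d]\to[1,k]$ such that every set of $k$ coordinates is mapped injectively by one of them.

For each such $h$ and each $c\in[1,2k+1]^k$, include the point whose $j$th coordinate is the $c_{h(j)}$th element of $B_j$. Use the last element if $B_j$ is too short. This gives (a).

For (b), suppose that $x\in B$ is outside the union. For each of the rectangles, choose a coordinate in which $x$ lies outside its side. A point of $U(B)$ that agrees with $x$ on these coordinates is also outside the union. □

In particular, membership queries on $U(B)$ decide whether $B\subseteq C$.

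Let $x\in C$ and $\sigma\in\{-1,0,1\}^d$. The *sweep* from $x$ along $\sigma$ treats the coordinates $j=1,\dots,d$ in order. If $\sigma_j\ne0$, it repeatedly adds $\sigma_j$ to coordinate $j$, stopping when the next step would leave $C$.

For $y\in C$, let $S_j(y)$ be the largest interval around $y_j$ over which coordinate $j$ of $y$ can vary without leaving $C$. Put $S(y)=\prod_jS_j(y)$. This rectangle contains every target rectangle through $y$. Finally, let $\Sigma=U(\{-1,0,1\}^d)$.

**Lemma 3.2.** *For every $x\in C$ there is a $\sigma\in\Sigma$ whose sweep from $x$ ends at a point $y$ with the following property. Some target rectangle $T$ contains $x$ and $y$, and $T_j=S_j(y)$ for all but at most $2k-2$ coordinates $j$.*

**Proof.** Let $\mathcal A$ be the set of target rectangles containing $x$. For each other target rectangle, choose a coordinate in which it excludes $x$. Let $P$ be the set of chosen coordinates, and put $\sigma_j=0$ on $P$.

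We next choose a set $J$ disjoint from $P$, together with signs $\sigma_j=\pm1$ on $J$. The *$\sigma_j$-end* of a side is its upper endpoint if $\sigma_j=1$, and its lower endpoint otherwise. Call two members of $\mathcal A$ *alike* if their $j$th sides have the same $\sigma_j$-end for every $j\in J$.

Start with $J=\emptyset$. While two alike rectangles differ in a coordinate $j\notin P\cup J$, add $j$ to $J$ with a sign that distinguishes them. Each step increases the number of classes of alike rectangles. Hence $|J|\le|\mathcal A|-1$ and $|P\cup J|\le k-1$. At the end, alike rectangles have equal sides outside $P\cup J$.

By Lemma 3.1(a), some $\sigma\in\Sigma$ has the chosen values on $P\cup J$. Let its sweep end at $y$, and let $T$ be any target rectangle containing $y$. Since $y$ agrees with $x$ on $P$, we have $T\in\mathcal A$. Thus $T$ contains $x$, $y$, and every point visited by the sweep.

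For $j\in J$, the $\sigma_j$-end of $T_j$ must be $y_j$, since otherwise the sweep would have gone further. All target rectangles containing $y$ are therefore alike.

A target rectangle that excludes $y$ meets at most one of the $d$ axis-parallel lines through $y$. So such rectangles meet at most $k-1$ of these lines. If the $j$th line is not among them and $j\notin P\cup J$, its positive points are exactly those in $T$. Then $S_j(y)=T_j$. □

**Lemma 3.3.** *Let a rectangle $B$ contain a given positive point $y$ and a given negative point. With $O(d^2)$ membership queries one can find a negative point $w\in B$ that differs from $y$ in at most $k$ coordinates.*

**Proof.** Start from the negative point. As long as possible, reset a coordinate to its value in $y$ while keeping the point negative. The resulting point $w$ lies in $B$.

If $w_j\ne y_j$, then resetting coordinate $j$ gives a positive point. So some target rectangle excludes $w$ in coordinate $j$ and in no other coordinate. Different values of $j$ require different rectangles. □

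## 4 Learning UNION$(k,d,n)$ Using Equivalence and Membership Queries

The next two lemmas still assume at most $2k+1$ values per coordinate.

**Lemma 4.1.** *There is a procedure $\mathrm{FIND}(x)$ that, given $x\in C$, returns $2^{O(k\log k)}\log d$ rectangles contained in $C$. One of them contains a target rectangle that contains $x$. The procedure uses only membership queries and takes time $2^{O(k\log k)}d^{O(1)}$.*

**Proof.** For every $\sigma\in\Sigma$, compute the end $y$ of the sweep from $x$, and compute $S(y)$. Then explore a search tree with root $S(y)$. Each node is a rectangle $B$ containing $y$, and is treated as follows.

1. Query $U(B)$. If all its points are positive, output $B$ and make it a leaf.
2. Otherwise obtain a negative point $w\in B$ from Lemma 3.3.
3. If the depth of $B$ is less than $2k$, create a child for every $j$ with $w_j\ne y_j$ and every interval $I$ with $y_j\in I\subseteq B_j$. The child is $B$ with its $j$th side replaced by $I$.

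Every output lies in $C$, by Lemma 3.1(b). A node has at most $k(2k+1)^2$ children, so each tree has $2^{O(k\log k)}$ nodes. This gives the stated bounds.

Now take $\sigma$, $y$ and $T$ from Lemma 3.2. Suppose that a node $B\supseteq T$ is not output. Its point $w$ lies outside $T$, so $w_j\in B_j\setminus T_j$ for some $j$. In particular, $w_j\ne y_j$. Replacing $B_j$ by $T_j$ is therefore one of the choices in step 3. The resulting child contains $T$ and differs from it in one coordinate fewer. Starting at the root, we reach an output containing $T$ in at most $2k-2$ steps. □

The learner cannot tell which output is the useful one, and the union of all outputs may need more than $k$ rectangles. A second application of FIND overcomes this.

**Lemma 4.2.** *There is a proper learner that receives at most $k$ counterexamples, asks $2^{O(k\log k)}d^{O(1)}$ membership queries, and runs in time $2^{O(k^2\log k)}d^{O(1)}$.*

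**Proof.** The learner keeps a list $\mathcal L$ of rectangles contained in $C$, initially empty. It repeats the following steps.

1. Form $W=\bigcup_{B\in\mathcal L}U(B)$ and $\mathcal L'=\bigcup_{w\in W}\mathrm{FIND}(w)$.
2. By exhaustive search, choose at most $k$ members of $\mathcal L'$ whose union $H$ contains $W$.
3. Ask an equivalence query for $H$. On a counterexample $x$, add $\mathrm{FIND}(x)$ to $\mathcal L$ and discard $\mathcal L'$.

Step 2 succeeds. Indeed, each point of $W$ lies in a target rectangle that is contained in a member of $\mathcal L'$, and one such member per target rectangle is enough.

We have $H\subseteq C$. By Lemma 3.1(b), $H$ contains every member of $\mathcal L$. A counterexample $x$ is therefore positive and lies in no member of $\mathcal L$. After step 3, some target rectangle through $x$ is contained in a member of $\mathcal L$, and it was not before. This can happen at most $k$ times.

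It follows that $|\mathcal L|$, $|W|$ and $|\mathcal L'|$ are always at most $2^{O(k\log k)}\log^3d$. This gives the query bound. Step 2 examines $2^{O(k^2\log k)}(\log d)^{3k}$ choices. The time bound follows from $(\ln d)^{3k}\le(3k)!\,d$. □

**Theorem 4.3.** *For all $k,d,n$, the class $\mathrm{UNION}(k,d,n)$ is properly learnable with $O(k^2d)$ equivalence queries and*
$$2^{O(k\log k)}d^{O(1)}+O(kd\log n)$$
*membership queries, in time $2^{O(k^2\log k)}(d\log n)^{O(1)}$.*

**Proof.** Call $t$ a *cut* in coordinate $j$ if two points with different labels differ only in coordinate $j$, where they have the values $t-1$ and $t$. Each cut occurs at an end of a side of a target rectangle. So there are at most $2k$ cuts per coordinate.

Let $G_j$ consist of $0$ and the cuts found so far in coordinate $j$. Put $G=\prod_jG_j$, and let $\lfloor x\rfloor$ be the result of rounding $x$ down to $G$ in every coordinate. After renumbering, $G$ is a grid with at most $2k+1$ values per coordinate, and $C\cap G$ is a union of at most $k$ rectangles in it.

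Run the learner of Lemma 4.2 on $G$. When it proposes $H$, ask an equivalence query for $\{x:\lfloor x\rfloor\in H\}$. This set is a union of at most $k$ rectangles. On a counterexample $x$, compare the labels of $x$ and $\lfloor x\rfloor$.

If they agree, then $\lfloor x\rfloor$ is a counterexample to $H$, and we pass it to the learner.

If they differ, change $\lfloor x\rfloor$ into $x$ one coordinate at a time, and find a coordinate $j$ at which the label changes. Binary search then finds a cut $t$ with $\lfloor x\rfloor_j<t\le x_j$. This takes $O(d+\log n)$ membership queries, and the cut is new. Add it to $G_j$ and restart.

There are at most $2kd$ restarts, and each run asks at most $k+1$ equivalence queries. □

Thus proper learning takes polynomial time whenever $k^2\log k=O(\log(d\log n))$. This answers the question of [10].

## 5 Lower Bounds on the Number of Queries

From now on we identify a 0/1 vector with the set of positions of its ones.

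Our constructions use grids whose coordinates have different sizes. Such a grid embeds as a sub-rectangle of $[0,n-1]^d$ when $d$ and $n$ are large enough. We extend a concept to the larger domain by giving each point the label of the nearest grid point. This preserves unions of $k$ rectangles, as does restricting a hypothesis to the grid. So it suffices to work on the grid.

The first lemma turns a union of $b$ rectangles into a "don't care" region, at a cost of exactly $b$ rectangles. Let $D_1,\dots,D_b$ be nonempty rectangles in a grid $X$, where $b\ge2$ and repetitions are allowed. Let $D$ be their union, and let $D\subseteq F\subseteq X$.

An *$r$-cover* of $(F,D)$ is a family of at most $r$ rectangles that are contained in $F$ and cover $F\setminus D$. Define $F^*\subseteq X\times\{0,1\}^b$ by
$$F^*=\{(x,\tau):x\in D_i\text{ for some }i\in\tau\}\ \cup\ \{(x,[1,b]):x\in F\}.$$
Call a point $(x,\tau)$ *special* if $|\tau|\in\{0,1,b\}$.

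**Lemma 5.1.** *If $(F,D)$ has an $r$-cover, then $F^*$ is a union of at most $b+r$ rectangles. Conversely, if a union of at most $b+r$ rectangles agrees with $F^*$ on all special points, then $(F,D)$ has an $r$-cover.*

**Proof.** For the first claim, use the rectangles $D_i\times\{\tau:i\in\tau\}$, together with the members of the cover placed at $\tau=[1,b]$.

For the converse, choose $x_i\in D_i$ and a rectangle of the union that contains $(x_i,\{i\})$. The slice of $F^*$ at $\tau=\{i\}$ is $D_i$, so this rectangle projects into $D_i$.

The $b$ chosen rectangles are distinct. Otherwise one of them would meet the slice $\tau=\emptyset$, where $F^*$ is empty. At most $r$ rectangles remain, and their slices at $\tau=[1,b]$ lie in $F$ and cover $F\setminus D$. □

**Lemma 5.2.** *Suppose that $(F,D)$ has no $r$-cover, but $(F\setminus\{h\},D)$ has one for $M$ different points $h\in F\setminus D$. Let $k\ge b+r$. Then properly learning unions of $k$ rectangles over $X\times\{0,1\}^{k-r}$ requires at least $M$ queries.*

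**Proof.** Repeat some $D_i$ until $b=k-r$. The teacher answers according to $F^*$. By Lemma 5.1, it has a counterexample to every proper hypothesis.

The $M$ sets $(F\setminus\{h\})^*$ are legal targets. Each differs from $F^*$ in one point, and these points are distinct. So each answer is invalid for at most one of these targets. After $M-1$ queries some target is consistent with all answers, and no answer was YES. □

**Lemma 5.3.** *For every $r\ge1$, the assumptions of Lemma 5.2 can be met with $X=\{0,1\}^{3r+1}$, $b=5r$ and $M=2^r$.*

**Proof.** The variables are $w$ and $z_i,u_i,v_i$ for $i\in[1,r]$. The set $D$ is the union, over all $i$, of the terms
$$\bar wu_i\bar v_i,\qquad \bar w\bar u_iv_i,\qquad w\bar z_i,\qquad wu_iv_i,\qquad w\bar u_i\bar v_i.$$
Let $F$ be the union of $D$ and all terms $z_iu_i$ and $z_iv_i$. A *selection* picks one of these two terms for each $i$.

Consider the points outside $D$. If $w=0$, then $u=v$, so all selections agree with $F$. If $w=1$, then $z_i=1$ and $u_i\ne v_i$ for all $i$. These $2^r$ points belong to $F$. Each selection misses exactly one of them, and different selections miss different points.

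It remains to exclude an $r$-cover of $(F,D)$. Let $p_i\in F\setminus D$ be the point with $w=0$, $z=\{i\}$ and $u=v=(1,\dots,1)$. Changing $z_i$ to $0$ leaves $F$, and so does changing both $u_i$ and $v_i$ to $0$.

Hence a rectangle in $F$ through $p_i$ lies in $z_iu_i$ or in $z_iv_i$, and contains no other $p_j$. An $r$-cover would therefore lie within a selection, and would miss a point of $F\setminus D$. □

Over a larger alphabet, each of the $r$ choices can be given $q$ values. The main point is that all choices share the same $O(r+q)$ rectangles of $D$.

**Lemma 5.4.** *For $r,q\ge2$, the assumptions of Lemma 5.2 can be met with cover size $3r$, with $b=O(r+q)$, and with $M=q^r$. The grid has $r+8$ coordinates, each with at most $\max(r,q+2)$ values.*

**Proof.** Put $m=q+1$. A point consists of

- a set $z\subseteq\{A,B,C\}$ of three formal symbols, stored as three bits;
- indices $s,s'\in[1,r]$ and a mode $\mu\in[0,2]$;
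- *data* $\xi=(x,u,v)\in[0,m]^r\times[0,m]\times[0,m]$.

For $i\in[1,r]$ and $t\in[1,q]$, define the data rectangles
$$A_i(t)=\{x_i<t\le u\},\qquad B_i(t)=\{v\le t<x_i\},\qquad C_i(t)=\{u<t<v\}.$$
They contain the points $p_A=(\mathbf 0,m,0)$, $p_B=(\mathbf m,0,0)$ and $p_C=(\mathbf 0,0,m)$, respectively. They are contained, respectively, in the sets
$$\begin{aligned}
E_A(i)&=\textstyle\bigcup_t\{\max_jx_j<t\le u\}\ \cup\ \bigcup_{j\ne i}\{x_j>0\},\\
E_B(i)&=\textstyle\bigcup_t\{v\le t<\min_jx_j\}\ \cup\ \bigcup_{j\ne i}\{x_j<m\},\\
E_C(i)&=\textstyle\bigcup_t\{u<t<v\}.
\end{aligned}$$

Below, $L$ ranges over $\{A,B,C\}$. Let $D$ consist of the points that satisfy at least one of the following conditions.

1. $z=\{A,B,C\}$.
2. $z=\{A,B\}$ and $(s,s',\mu,u,v)\ne(1,r,1,m,0)$.
3. $z\ne\emptyset$, $z\ne\{A,B\}$ and $s<s'$.
4. $z=\{A,C\}$ and $(x,v)\ne(\mathbf 0,m)$; or $z=\{B,C\}$ and $(x,u)\ne(\mathbf m,0)$.
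5. $z=\{L\}$, $\mu\ne1$ and $\xi\ne p_L$.
6. $z=\{L\}$, $\mu=1$ and $\xi\in E_L(s)$.

The complement of a rectangle is a union of $O(r)$ rectangles. The set $\{s<s'\}$ is the union of the rectangles $\{s\le i<s'\}$. A set such as $\{s\ne j,\ x_j>0\}$ needs at most two rectangles. Hence $D$ is a union of $O(r+q)$ rectangles.

For $a\in[1,q]^r$, let $F_a$ be the union of $D$ and the $3r$ rectangles
$$\{L\in z,\ s\le i\le s',\ \xi\in L_i(a_i)\}.$$
We determine which points outside $D$ belong to $F_a$. None does if $z=\emptyset$ or $s>s'$. If $z=\{A,B\}$, the point belongs to $F_a$ exactly when $x\ne a$; let $h_a$ be the one with $x=a$. In all remaining cases $s=s'=i$ for some $i$, and the following holds.

- If $z=\{A,C\}$, the point is covered, by $A_i(a_i)$ when $u\ge a_i$ and by $C_i(a_i)$ otherwise.
- If $z=\{B,C\}$, it is covered, by $B_i(a_i)$ when $v\le a_i$ and by $C_i(a_i)$ otherwise.
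- If $z=\{L\}$ and $\mu\ne1$, it is covered, since $\xi=p_L$.
- If $z=\{L\}$ and $\mu=1$, it is not covered, since $\xi\notin E_L(i)$.

Thus $F=F_a\cup\{h_a\}$ does not depend on $a$, and each $(F\setminus\{h_a\},D)$ has a $3r$-cover.

Suppose that $(F,D)$ has a $3r$-cover. The two *anchors* of $(L,i)$ are the points with $z=\{L\}$, $s=s'=i$, $\xi=p_L$ and $\mu\in\{0,2\}$. They lie in $F\setminus D$. Emptying $z$, increasing $s$, or decreasing $s'$ takes an anchor out of $F$. So a rectangle in $F$ through an anchor of $(L,i)$ lies in $\{L\in z,\ s\le i\le s'\}$, and contains no anchor of another pair.

The cover therefore has exactly one rectangle $Q_{L,i}$ for each pair. This rectangle contains both anchors, and hence also the point between them with $\mu=1$. Its projection to the data is thus a rectangle that contains $p_L$ and lies in $E_L(i)$.

Fix $i$. The corner of $Q_{C,i}$ with largest $u$ and smallest $v$ has its data in $E_C(i)$. So for some $a_i\in[1,q]$ we have $u<a_i<v$ throughout $Q_{C,i}$.

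Consider a point with $z=\{A,C\}$, $s=s'=i$ and data $(\mathbf 0,a_i,m)$. It lies in $F\setminus D$, and only $Q_{A,i}$ can cover it. Hence the $u$-side of $Q_{A,i}$ contains $a_i$. Its $x_i$-side then cannot contain $a_i$, since $E_A(i)$ has no point with $x_i=u=a_i$ and all other $x_j=0$.

In the same way, the data $(\mathbf m,0,a_i)$ with $z=\{B,C\}$ show that the $v$-side of $Q_{B,i}$ contains $a_i$, so its $x_i$-side does not.

This holds for every $i$. So no rectangle of the cover contains $h_a$, a contradiction. □

**Theorem 5.5.** *Let $d\ge2k$. Every proper learner for $\mathrm{UNION}(k,d,n)$ asks at least $2^{\lfloor k/6\rfloor}$ queries in the worst case, even for $n=2$. If $n\ge k$, it asks $2^{\Omega(k\log k)}$ queries.*

**Proof.** Apply Lemma 5.2. For the first claim, use Lemma 5.3 with $r=\lfloor k/6\rfloor$. For the second, use Lemma 5.4 with $r=q=\lfloor ck\rfloor$, where $c>0$ is a sufficiently small constant and $k$ is large. □

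## 6 Lower Bounds on the Running Time

By the sparsification lemma [15], ETH gives a constant $\delta>0$ such that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\delta N})$. We encode such a formula with about $\sqrt N$ rectangles, each of which makes about $\sqrt N$ binary choices.

A *row system* has $K$ rows, each with a list of $m$ *patterns*. A pattern of row $j$ is a triple of pairs $(i,\beta)$, not necessarily distinct, with $i\in[1,K]\setminus\{j\}$ and $\beta\in\{0,1\}$. The unknowns are bits $a_{ij}=a_{ji}$ for $i\ne j$. A pattern of row $j$ *occurs* if $a_{ji}=\beta$ for all three of its pairs. A *solution* is an assignment in which no pattern occurs.

**Lemma 6.1.** *Let $g\ge h$ be positive integers with $gh\ge4N$. From a 3-CNF formula with $N$ clauses one can compute, in time polynomial in $N$ and $g$, a row system that has a solution if and only if the formula is satisfiable. It has $m=4h$, and $K$ is a power of two with $8g\le K<16g$.*

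**Proof.** We route the values as in a three-stage Clos network. First replace the occurrences of each variable by fresh variables joined in a cycle of implications. There are now at most $4N$ variables and at most $4N$ clauses, and each variable occurs at most three times.

Split the variables into $g$ groups of size at most $h$, and do the same for the clauses. The occurrences form a bipartite multigraph on these groups, with maximum degree at most $3h$. By König's theorem its edges split into $3h$ matchings. Split these further into at most $3h\lceil g/h\rceil\le6g$ matchings with at most $h$ edges each.

Create a row for each variable group $V$, each matching $M$, and each clause group $Z$. An occurrence joining $V$ to $Z$ in $M$ is represented by $a_{VM}$ and $a_{MZ}$. Since $M$ is a matching, no unknown represents two occurrences. The rows impose the following conditions.

- Row $V$ requires that occurrences of the same variable have equal values.
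- Row $M$ requires $a_{MV}=a_{MZ}$ for each of its edges.
- Row $Z$ forbids the falsifying values of each of its clauses.

An equality takes two patterns, so $4h$ patterns per row suffice. Add unused rows as needed. Fill all lists with patterns containing both $(i,0)$ and $(i,1)$, which never occur. □

Next we store the patterns of each row in the side lengths of one rectangle. The set $D$ describes a single checking circuit, shared by all rows, which can read any one stored pattern.

**Lemma 6.2.** *Consider a row system in which $K$ is a power of two. Let $q\ge2$ be a power of two, and put $\ell=\lceil(3\log_2K+3)/\log_2q\rceil$. One can construct $X$, $D$ and $F$ such that $(F,D)$ has a $K$-cover if and only if the system has a solution.*

*Both the dimension of $X$ and the number of rectangles of $D$ are $O(K+m\ell+q\ell)$. Each coordinate has at most $q$ values. The construction, and testing membership in $F$, take time polynomial in $K$, $m$ and $q$.*

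**Proof.** We give the construction in two parts and then prove the two directions.

**Part 1: The grid and the circuit.** Code a pattern by $\ell$ digits in base $q$. Let $R_j(s,p)$ be digit $p$ of pattern $s$ of row $j$. In what follows, $i,j\in[1,K]$, $s\in[1,m]$, $p\in[1,\ell]$ and $t\in[0,q-1]$. The coordinates of $X$ are

- row bits $z_j$ and value bits $x_{i,\beta}$;
- memory coordinates $u_{s,p},v_{s,p}\in[0,q-1]$;
- address bits $e_s$ and digit bits $y_{p,t}$;
- one bit for each gate of the circuit $\Gamma$ below;
- two mode bits $\mu=(\mu_1,\mu_2)$.

The Boolean circuit $\Gamma$ has inputs $z,x,e,y$. It accepts exactly the inputs of the following three types.

- *Conflict:* $z=\{j\}$, $x=\{(i,0),(i,1)\}$ for some $i\ne j$, and $e=y=\emptyset$.
- *Pattern:* $|z|=|e|=1$; for each $p$, exactly one $t$ has $y_{p,t}=1$; and $x$ is the set of pairs in the pattern coded by these digits.
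- *Symmetry:* $z=\{i,j\}$ with $i\ne j$, $x=\{(i,\beta),(j,1-\beta)\}$ for some $\beta$, and $e=y=\emptyset$.

Testing whether a vector has weight one or two takes linearly many gates. So does converting between a unit vector and its binary index. Hence $O(K+m+q\ell)$ gates of fan-in at most two suffice.

**Part 2: The sets $D$ and $F$.** Consider the following clauses.

(C1) For all $s,p$: the clauses $(e_s=1\vee u_{s,p}=0)$ and $(e_s=1\vee v_{s,p}=0)$.

(C2) For all $p,t$: the clauses $(y_{p,t}=0\vee\bigvee_su_{s,p}\ge t)$ and $(y_{p,t}=0\vee\bigvee_sv_{s,p}\ge q-1-t)$.

(C3) The usual Tseitin clauses, a constant number per gate, stating that the gate bits are correct and that $\Gamma$ accepts.

For each clause, the points with $\mu=00$ that falsify it form a rectangle. Let $D$ be the union of the nonempty rectangles of this kind and the $4K$ rectangles $\{\mu_c=1,\ x_{i,\beta}=1\}$, where $c\in\{1,2\}$.

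A point outside $D$ is now of one of two kinds. Either $\mu\ne00$ and $x=\emptyset$, or $\mu=00$ and all clauses hold. We call a point of the second kind a *test*. Each test has one of the three types, and has $x\ne\emptyset$.

For each row $j$, define the rectangle
$$W_j=\{z_j=1,\ \ u_{s,p}\le R_j(s,p)\text{ and }v_{s,p}\le q-1-R_j(s,p)\text{ for all }s,p\}.$$
Let $F$ consist of $D$, all symmetry tests, and all points of $\bigcup_jW_j$ with $x=\emptyset$. The stated size and time bounds follow from the construction.

**Part 3: From a solution to a cover.** Given a solution $a$, put
$$P_j=W_j\cap\{x_{i,1-a_{ji}}=0\text{ for all }i\ne j\}.$$
We show that $\bigcup_jP_j$ agrees with $F$ outside $D$. This is clear when $x=\emptyset$, so consider a test.

A symmetry test has $u=v=0$, by (C1). With the notation of Part 1, it lies in $P_j$ if $a_{ji}=\beta$, and in $P_i$ if $a_{ij}=1-\beta$. One of these holds.

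A test with $z=\{j\}$ can lie only in $P_j$. A conflict test does not, because $P_j$ excludes one of its two pairs.

Suppose that a pattern test with $e=\{s\}$ lies in $P_j$, and let $t$ be its $p$th digit. By (C1), all memory coordinates with an address other than $s$ are zero. So (C2) gives
$$t\le u_{s,p}\le R_j(s,p),\qquad q-1-t\le v_{s,p}\le q-1-R_j(s,p).$$
Hence $t=R_j(s,p)$ for every $p$, and $x$ consists of the pairs of pattern $s$ of row $j$. Membership in $P_j$ now says that this pattern occurs, a contradiction.

Since $D\subseteq F$, the rectangles $P_j$ form a $K$-cover.

**Part 4: From a cover to a solution.** The *anchors* of row $j$ are the points of $W_j$ with $z=\{j\}$, $x=\emptyset$ and $\mu\ne00$. They lie in $F\setminus D$. Changing $z_j$ to $0$ takes an anchor out of $F$. So a rectangle in $F$ through an anchor of row $j$ has $z_j=1$ throughout, and contains no anchor of another row.

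A $K$-cover therefore consists of rectangles $Q_1,\dots,Q_K$, where $Q_j$ contains all anchors of row $j$. The modes $01$ and $10$ both occur among these anchors. Hence $Q_j$ contains every point of $W_j$ with $z=\{j\}$ and $x=\emptyset$, including those with $\mu=00$.

Say that $Q_j$ *allows* $(i,\beta)$ if its $x_{i,\beta}$-side contains $1$. For $i\ne j$, it cannot allow both $(i,0)$ and $(i,1)$, since it would then contain a conflict test.

Nor can $Q_j$ allow all pairs of its pattern $s$. If it did, it would contain the pattern test with $z=\{j\}$, $e=\{s\}$, digits $R_j(s,p)$, and
$$u_{s,p}=R_j(s,p),\qquad v_{s,p}=q-1-R_j(s,p),$$
all other memory coordinates being zero. That test is not in $F$.

Finally, fix $i\ne j$. Only $Q_i$ and $Q_j$ can cover the two symmetry tests with $z=\{i,j\}$. So for each $\beta\in\{0,1\}$, either $Q_j$ allows $(i,\beta)$ or $Q_i$ allows $(j,1-\beta)$. Each of the two rectangles can do this for at most one $\beta$.

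It follows that there is a bit $a_{ij}=a_{ji}$ such that $Q_j$ allows $(i,a_{ji})$ and $Q_i$ allows $(j,a_{ij})$. No pattern occurs in this assignment, because no $Q_j$ allows all pairs of one of its patterns. □

**Theorem 6.3.** *Assume ETH. There is a constant $c>0$ such that the following hold.*

*(a) No algorithm properly learns $\mathrm{UNION}(k,d,n)$ for all $k,d,n$ in time $2^{ck^2}(n^d)^{O(1)}$.*

*(b) No algorithm properly learns $k$-term DNF formulas on $d$ variables for all $k,d$ in time $2^{ck^2/\log k}\,2^{O(d)}$.*

**Proof.** Apply Lemmas 6.1 and 6.2 to a formula with $N$ clauses. Let $b$ be the number of rectangles of $D$.

For (a), take $g=h=\lceil2\sqrt N\rceil$ and $q=K$. Then $\ell=4$. The numbers $K$, $b$, $q$ and the dimension of $X$ are all $O(\sqrt N)$.

For (b), take $g=\lceil2\sqrt{N\log N}\rceil$, $h=\lceil2\sqrt{N/\log N}\rceil$ and $q=2$. Then $\ell=O(\log N)$. The numbers $K$, $b$ and the dimension of $X$ are all $O(\sqrt{N\log N})$.

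In both cases $|X|=2^{O(\sqrt N\log N)}$. Put $k=b+K$, $d=\dim X+b$ and $n=q$.

Run the supposed learner for its allotted time, answering membership queries according to $F^*$. On an equivalence query, examine all $(b+2)|X|$ special points. Return a counterexample among them if there is one, and otherwise declare the formula satisfiable. If the learner runs out of time, stops, or asks an illegal query, declare the formula unsatisfiable.

If the formula is satisfiable, then $F^*$ is a legal target and all answers are valid. The learner must propose $F^*$ within its time bound, so we declare the formula satisfiable by then. Conversely, such a declaration is always correct, by Lemmas 5.1, 6.2 and 6.1.

We have $k^2=O(N)$ in case (a), and $k^2/\log k=O(N)$ in case (b). In both cases $n^d=2^{o(N)}$. The simulation therefore takes time $2^{O(cN)+o(N)}$, which contradicts ETH when $c$ is small. □

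The theorem allows time polynomial in the size of the whole domain. So the lower bounds hold even for an algorithm that is given the label of every point.

**Corollary 6.4.** *Let $k=k(d)\le d/2$ be computable in polynomial time. Then all entries without a citation in the table of Section 1 hold, with ETH assumed where indicated.*

**Proof.** The positive entries follow from Theorem 4.3, and the negative entries for queries follow from Theorem 5.5.

For the negative entries for time, suppose that a learner runs in time $d^{O(1)}$. Given a formula with $N$ clauses, put $d=2^{\lceil\varepsilon N\rceil}$, where $\varepsilon>0$ is a small constant. Use the corresponding construction from Theorem 6.3.

For large $N$, the assumed growth of $k(d)$ gives $k(d)\ge b+K$. Repeat rectangles of $D$ until $b+K=k(d)$. Since $k(d)\le d/2$, the resulting grid fits into the learner's domain. The same simulation then decides satisfiability in time $2^{O(\varepsilon N)+o(N)}$, contradicting ETH. □

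## 7 Open Problems

A factor $\log k$ separates the exponents in the upper and lower bounds on time. Can unions of $k$ rectangles be properly learned in time $2^{O(k^2)}(d\log n)^{O(1)}$? Can $k$-term DNF formulas be properly learned in time $2^{o(k^2)}d^{O(1)}$?

Our lower bounds use the exact limit of $k$ rectangles. How much faster does learning become if the hypotheses may have $2k$ rectangles?

Chen's algorithm [9] needs two equivalence queries for two rectangles, in every dimension. Can the bounds of Theorem 4.3 be attained with a number of equivalence queries that depends only on $k$?
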